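\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tO}{\widetilde O}

\title{Stochastic Non-convex Optimization with High Probability\\ Second-order Convergence beyond the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of finding an $(\epsilon_1,\epsilon_2)$-second-order stationary point of an expectation of smooth non-convex random functions. With stochastic gradients and Hessian-vector products, the best known bound is $\tO(\epsilon_1^{-3}+\epsilon_2^{-5})$ oracle calls. We introduce an anchored negative curvature step (ANC-S), which extends a short move along a direction of negative curvature into a long one, and we derive two algorithms from it. Under the assumptions of Liu and Yang (2017), the first has a high probability bound in terms of covering numbers of near-critical values. Up to logarithms this bound never exceeds the known one, and it is polynomially smaller for every tame objective, for example every real-analytic objective whose gradient stays away from zero at infinity. On every tame objective, the second algorithm returns a point with gradient norm at most $\epsilon$ and a \emph{positive definite} Hessian after $\tO(\epsilon^{-2})$ calls, with a constant that depends on the objective. This rate is optimal up to logarithms near each such objective, even when no condition is placed on the Hessian.
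\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\begin{align}\label{eqn:prob}
\min_{x\in\R^d} f(x)=\E_\xi[f(x;\xi)],
\end{align}
in which the random functions $f(\cdot;\xi)$ are smooth and may be non-convex. A small gradient does not rule out a saddle point, so one asks for an $(\epsilon_1,\epsilon_2)$-second-order stationary point: $\|\nabla f(x)\|\le\epsilon_1$ and $\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_2$.

Liu and Yang~\cite{LY} found such a point with high probability in time almost linear in $d$. For $\epsilon_1=\epsilon$ and $\epsilon_2=\sqrt\epsilon$, their SNCG method uses $\tO(\epsilon^{-4})$ stochastic gradients and $\tO(\epsilon^{-2.5})$ stochastic Hessian-vector products. Other methods need $\tO(\epsilon^{-3.5})$ calls in total~\cite{natasha2,trip}. Recursive variance reduction gives $\tO(\epsilon_1^{-3}+\epsilon_1^{-2}\epsilon_2^{-2}+\epsilon_2^{-5})$~\cite{spider,arj}. Wu et al.~\cite{wu} recently removed the middle term, and proved that $\epsilon_1^{-3}+\epsilon_2^{-5}$ is the worst-case rate in their fresh-sample model. Table~\ref{tab} collects these results. They charge for a long sequence of short negative curvature steps, whether or not the objective requires it, and they give no guarantee at $\epsilon_2=0$.

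\begin{table}[t]
\caption{Time needed to find a second-order stationary point of~(\ref{eqn:prob}). Here $T_g$ and $T_h$ are the costs of a stochastic gradient and a stochastic Hessian-vector product, and $T=T_g+T_h$. Noise assumptions differ among the earlier works. Our bounds hold with high probability. The quantities $M$ and $P$ always satisfy $M=O(\epsilon_1^{-1})$ and $P=O(\epsilon_2^{-3})$. In the rows marked tame, constants depend on $f$.}
\label{tab}
\centering
\begin{small}
\begin{tabular}{l|lll}
\toprule
algorithm & objective & guarantee & time complexity\\
\midrule
SNCG~\cite{LY} & general & $(\epsilon,\epsilon^{1/2})$ & $\tO(T_g\epsilon^{-4}+T_h\epsilon^{-2.5})$\\
Natasha2~\cite{natasha2}, cubic~\cite{trip} & general & $(\epsilon,\epsilon^{1/2})$ & $\tO(T\epsilon^{-3.5})$\\
SPIDER~\cite{spider}, HVP-RVR~\cite{arj} & general & $(\epsilon_1,\epsilon_2)$ & $\tO(T(\epsilon_1^{-3}+\epsilon_1^{-2}\epsilon_2^{-2}+\epsilon_2^{-5}))$\\
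Wu et al.~\cite{wu} & general & $(\epsilon_1,\epsilon_2)$ & $\tO(T(\epsilon_1^{-3}+\epsilon_2^{-5}))$\\
\midrule
SANC-1 (Theorem~\ref{thm:1}) & general & $(\epsilon_1,\epsilon_2)$ & $\tO(T_gM\epsilon_1^{-2}+TP\epsilon_2^{-2})$\\
SANC-1 (Corollary~\ref{cor}) & tame & $(\epsilon,\epsilon^{1/2})$ & $\tO(T_g\epsilon^{-2}+T_h\epsilon^{-1.5})$\\
 & tame & $(\epsilon,\epsilon)$ & $\tO(T\epsilon^{-2-o(1)})$\\
SANC-2 (Theorem~\ref{thm:2}) & tame & $(\epsilon,0)$ & $\tO(T\epsilon^{-2})$\\
\bottomrule
\end{tabular}
\end{small}
\end{table}

We propose an updating step that avoids this charge. Near a saddle point $z$ it descends on the anchored function
\[
D_z(x)=f(x)-f(z)-\nabla f(z)^\top(x-z).
\]
This function has the same Hessian as $f$, and its gradient can be sampled with noise proportional to $\|x-z\|$. Detecting a slope of $\epsilon_2\|x-z\|$ therefore takes $\tO(\epsilon_2^{-2})$ samples at every distance from $z$. We obtain three results.
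\begin{enumerate}
\item[(i)] Under the assumptions of~\cite{LY}, SANC-1 has an explicit instance-dependent bound whose worst case is $\tO(\epsilon_1^{-3}+\epsilon_2^{-5})$. For tame objectives and $\epsilon_1=\epsilon_2=\epsilon$, it replaces $\epsilon^{-5}$ by $\epsilon^{-2-o(1)}$.
\item[(ii)] For tame objectives, SANC-2 removes the dependence on $\epsilon_2$ altogether. It finds an $(\epsilon,0)$-second-order stationary point with $\tO(\epsilon^{-2})$ calls.
\item[(iii)] The exponent in (ii) cannot be lowered near any tame objective.
\end{enumerate}
We assume no strict saddle property, and critical points may be degenerate or non-isolated. We do not improve the worst-case exponents of~\cite{wu}. The constant in (ii) may grow quickly with $d$, whereas the covering numbers in (i) are independent of $d$ for multi-index objectives.

The closest work under structural assumptions concerns a global Kurdyka--\L ojasiewicz or gradient dominance inequality~\cite{fat,masiha}, which excludes saddle points. For tame functions, \cite{davis} proves asymptotic convergence of a stochastic method to critical points, and~\cite{josz} analyzes the exact gradient method. Our first-order term is essentially the SPIDER estimator~\cite{spider} combined with Kurdyka's bound on the length of descent curves~\cite{kurdyka}. The contribution lies in the curvature term.

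Several other ingredients are borrowed. NEON and Neon2~\cite{neon,neon2} use $D_z$ in a very small ball to extract one direction of negative curvature. Distant pairs of points serve as witnesses of non-convexity in~\cite{guilty}, and nested quadratic regularizers appear in~\cite{sgd3}. Covering numbers of near-critical values and quantitative Morse theorems go back to Yomdin~\cite{yomdin,YC}; see also~\cite{loi}.

Finally, Chen et al.~\cite{chen} obtain $\tO(\epsilon_1^{-3}+\epsilon_2^{-3})$ calls when every random function has a Lipschitz Hessian and the oracle returns the whole matrix. That oracle does not run in time almost linear in $d$, so the result is not in Table~\ref{tab}.

\section{Preliminaries and Building Blocks}
Our basic assumption is that of~\cite{LY}.
\begin{ass}\label{ass:1}
(i) Each $f(\cdot;\xi)$ is twice differentiable and has an $L_1$-Lipschitz gradient. (ii) $\nabla^2f$ is $L_2$-Lipschitz in the spectral norm. (iii) The starting point satisfies $f(x_0)-\inf f\le\Delta$. (iv) $\E\exp(\|\nabla f(x;\xi)-\nabla f(x)\|/G)\le e$ for all $x$.
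\end{ass}
Theorem~\ref{thm:1} needs nothing more. We call $f$ \emph{tame} if it also satisfies the following.
\begin{ass}\label{ass:2}
(i) $\liminf_{\|x\|\to\infty}\|\nabla f(x)\|>0$. (ii) The restriction of $f$ to each open ball is definable in some o-minimal expansion of the real field.
\end{ass}
\noindent{\bf Remark:} Condition (ii) holds for all real-analytic and all semi-algebraic functions~\cite{vdD,vdDM}. An example satisfying both assumptions is the network loss $(\sum_ic_i\tanh(x_i^\top\zeta)-y)^2+\beta\|x\|^2$, with fixed $c_i$, $\beta>0$, and any bounded distribution of $\xi=(\zeta,y)$.

\medskip
An IFO call returns $\nabla f(x;\xi)$ in time $T_g\ge d$, and an ISO call returns $\nabla^2f(x;\xi)v$ in time $T_h\ge d$. We write $L=2L_1$, and $B(z,R)$ is an open ball. The notation $\tO$ hides a fixed power of the logarithms of $d$, $1/\delta$, the tolerances and the constants in Assumption~\ref{ass:1}.

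\paragraph{Near-critical values.} For a function $F$, a set $U$ and $u>0$, let
\[
V(F,U,u)=\{F(x):x\in U,\ \|\nabla F(x)\|\le u\}.
\]
Let $\cN(F,U,r,s)$ be the least $n\ge1$ such that, for every positive $u\ge s$, the set $V(F,U,u)$ is covered by $n$ half-open intervals of length $ur$. We use it in one way. If $u\ge s$, and points $y_1,\dots,y_k\in U$ satisfy $\|\nabla F(y_i)\|\le u$ and $F(y_i)-F(y_{i+1})\ge w>0$, then
\begin{align}\label{eqn:count}
k\le\cN(F,U,r,s)\,\lceil ur/w\rceil .
\end{align}
With $X=\{x:f(x)\le f(x_0)\}$, our two measures of difficulty are
\[
M=\cN(f,X,G/L,\epsilon_1),\qquad
N=\max\Big\{2,\ \sup\cN\big(D_z+\tfrac\nu2\|\cdot-z\|^2,B(z,R),R,0\big)\Big\}.
\]
The supremum is over $\nu\in[0,\epsilon_2]$ and over balls contained in the $(2\epsilon_1/\epsilon_2)$-neighborhood of $X$. We always have $M\le1+L\Delta/(G\epsilon_1)$, while $N$ may be infinite. The next lemma gives the quantitative Sard and Morse properties in the form we need.

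\begin{lemma}\label{lem:tame}
Let $f$ be $C^2$ and definable on an open ball $U$. There is a constant $C$ such that:

(a) $\cN(F,U\cap B(z,R),R,0)\le C$ for every ball $B(z,R)$ and every function of the form $F(x)=f(x)-a^\top x+\frac\nu2\|x\|^2+\mathrm{const}$.

(b) Let $\epsilon,\lambda>0$, and let $a$ be uniform on any ball of radius $\epsilon/2$. With probability at least $1-C\lambda/\epsilon$, no $x\in U$ with $\|\nabla f(x)-a\|\le\lambda$ has a Hessian eigenvalue in $[-\lambda,\lambda]$.

(c) Each set $\{x\in U:\nabla f(x)=b\}$ has at most $C$ connected components.
\end{lemma}

\paragraph{First-order information.} A \emph{task} $(F,U,s)$ consists of an objective, a domain and a tolerance. It has a noise level $\sigma\ge s$ and is of one of two types.
\begin{itemize}
\item \emph{Global}: $F(x)=f(x)-a^\top x$, $U=\R^d$ and $\sigma=G$. A sample gradient is $\nabla f(x;\xi)-a$.
\item \emph{Anchored}: $F=D_z+\frac\nu2\|\cdot-z\|^2$ with $0\le\nu\le L_1$, $U=B(z,R)$ and $\sigma=LR$. A sample gradient is $\nabla f(x;\xi)-\nabla f(z;\xi)+\nu(x-z)$.
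\end{itemize}
In both cases $\nabla F$ is $L$-Lipschitz. Put $r=\sigma/L$ and $\eta=s/(8L)$.

Along the iterates of a task we maintain a recursive estimate $g$ of $\nabla F$~\cite{sarah,spider}, scheduled by path length as in~\cite{zhou}. A new \emph{epoch} starts at the first iterate, and whenever the total length of the moves since the start of the current epoch exceeds $r$. At that time $g$ is reset to the mean of $m=\lceil1024(\sigma/s)^2\ln(2/\delta')\rceil$ fresh sample gradients. After any other move, of length $\rho$, we add to $g$ the mean of $\lceil m\rho/r\rceil$ differences of sample gradients between the new and the old point. Each difference uses one fresh $\xi$.

\begin{lemma}\label{lem:est}
Suppose Assumption~\ref{ass:1} holds, and the iterates are chosen adaptively in $U$, with moves of length at least $\eta$. Given the history before an epoch, with probability at least $1-\delta'$ we have $\|g-\nabla F(x)\|\le s/8$ throughout that epoch. The number of IFO calls made for the task is
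\[
\tO\Big(\frac{\sigma^2}{s^2}\Big(1+\sum_{\rm moves}\min\{1,\rho/r\}\Big)\Big).
\]
\end{lemma}
Evaluating a sample at two points is not essential. In the spirit of~\cite{arj}, any difference $\nabla f(y;\xi)-\nabla f(x;\xi)$ may be replaced by $\nabla^2f(x+t(y-x);\xi)(y-x)$ with $t$ uniform on $[0,1]$. This has the same mean and the same bound on its norm, so our results then hold with $T_g+T_h$ in place of $T_g$.

\paragraph{Second-order information.} We use the following known routine.
\begin{lemma}[{\cite[Lemmas 2 and 3]{LY}}]\label{lem:curv}
Suppose Assumption~\ref{ass:1} holds and $0<\theta\le L_1$. There is a routine $\mathrm{Curv}(z,\theta)$, running in time $\tO(T_hL_1^2/\theta^2)$, that returns a unit vector $v$ and a number $\tau$ such that, with probability at least $1-\delta'$,
\[
v^\top\nabla^2f(z)v-\theta\le\tau\le\lambda_{\min}(\nabla^2f(z))+\theta .
\]
\end{lemma}
Indeed, the mean $H$ of $\tO(L_1^2/\theta^2)$ sample Hessians is within $\theta/2$ of $\nabla^2f(z)$. Approximate PCA finds, in the stated time, a unit vector with $\tau=v^\top Hv\le\lambda_{\min}(H)+\theta/2$.

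If $\theta=\gamma/8$, $\tau\le-7\gamma/8$ and $R=\gamma/L_2$, then Taylor's formula gives
\begin{align}\label{eqn:nc}
D_z(z+Rv)\le-\tfrac38\gamma R^2+\tfrac16L_2R^3=-\tfrac5{24}\gamma R^2 .
\end{align}
The sign of $v$ does not matter here.

We number the epochs and the calls to Curv in the order in which they start, and give the $i$-th one $\delta'=\delta/(4i^2)$. The event $\cA$ that all of them are accurate has probability at least $1-\delta/2$.

A task \emph{stalls} at $x$ if $\|g\|\le7s/8$. Otherwise it takes the \emph{gradient step} $x\leftarrow x-\eta g/\|g\|$.
\begin{lemma}\label{lem:step}
The following hold on $\cA$.

(a) At a stall, $\|\nabla F(x)\|\le s$. At each point $y$ on the segment of a gradient step from $x$, the function $F$ decreases at a rate of at least $\frac12\max\{s,\|\nabla F(x)\|,\|\nabla F(y)\|\}$ per unit length.

(b) Suppose that no move of a task increases $F$, and that all its gradient steps start in a set $U'$. Then their total length is $\tO(r\,\cN(F,U',r,s))$. For a global task we assume $\inf F>-\infty$, and the logarithm involves the initial gap of $F$.
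\end{lemma}

\paragraph{ANC-S: the updating step.} Let $\kappa=L_2\epsilon_1/\epsilon_2^2$. The step has a depth $J$. If $\kappa<2$, the only admissible depth is $J=0$, and we set $K=2$. Otherwise the admissible depths are $1\le J\le\lfloor\log_2\kappa\rfloor$, and $K=\kappa^{1/J}\ge2$. Define
\[
\mu=\frac{\epsilon_2}{4(J+1)},\qquad R_j=K^{J+1-j}\,\frac{\epsilon_2}{L_2},\qquad F_{j,z}=D_z+\frac{j\mu}2\|\cdot-z\|^2\qquad(1\le j\le J+1),
\]
\[
s_0=\frac{\mu\epsilon_1}{8\epsilon_2},\qquad s_j=\frac{\mu R_{j+1}}{4K}\quad(1\le j\le J).
\]
Level $0$ is the global task, with $F_{0,z}=f$ and $R_0=\infty$. In Algorithm~\ref{alg:step}, level $j$ descends until it leaves its ball. Whenever it stalls, it hands its current point to level $j+1$ as a new anchor. Only the last level looks at the Hessian. The regularizer grows with $j$, and this turns an exit from the inner ball into a decrease for the caller.

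\begin{algorithm}[t]
\DontPrintSemicolon
\caption{The anchored negative curvature step: $\text{ANC-S}(j,z)$}\label{alg:step}
\If{$j=J+1$}{
$(v,\tau)=\mathrm{Curv}(z,\epsilon_2/8)$\;
\lIf{$\tau\ge-7\epsilon_2/8$}{output $z$ and stop the whole run}
\Return $z+R_{J+1}v$\;}
Set $x=z$ and start the task $(F_{j,z},B(z,R_j),s_j)$\;
\While{$x\in B(z,R_j)$}{
Update this task's estimate $g$ at $x$\;
\lIf{$\|g\|>7s_j/8$}{$x\leftarrow x-\frac{s_j}{8L}\,g/\|g\|$}
\lElse{$x\leftarrow\text{ANC-S}(j+1,x)$}}
\Return $x$\;
\end{algorithm}

\begin{lemma}\label{lem:anc}
Suppose Assumption~\ref{ass:1} holds, $\epsilon_1\le G$ and $\epsilon_2\le L_1$. On $\cA$, let a call $\text{ANC-S}(j,z)$ with $j\ge1$ return $y$ to a caller whose objective is $\Phi$. Then
\[
R_j\le\|y-z\|\le2R_j,\qquad F_{j,z}(y)\le0,\qquad \Phi(z)-\Phi(y)\ge-F_{j,z}(y)+\frac\mu4\|y-z\|^2 .
\]
\end{lemma}

\section{The Proposed Algorithms: SANC}
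SANC-1 (Algorithm~\ref{alg:1}) runs the step at all admissible depths. The largest depth gives the worst-case rate, and a smaller one is better when $N$ is small.

SANC-2 (Algorithm~\ref{alg:2}) differs in two ways. It first tilts $f$ by a small random linear function. It also keeps one anchor at a time, and doubles the radius around that anchor until the descent stalls. In its description, $\mathrm{Descend}(F,U,s;x)$ starts the task $(F,U,s)$ at $x$, takes gradient steps, and returns the first iterate that is outside $U$ or is a stall. Both algorithms use $L_1$, $L_2$ and $G$. Neither uses $\Delta$, $M$ or $N$.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{SANC-1: $(x_0,\epsilon_1,\epsilon_2,\delta)$}\label{alg:1}
For each admissible depth $J$, start a copy of $\text{ANC-S}(0,x_0)$\;
Share the failure probability $\delta$ and the running time equally among the copies\;
Output the first point that any copy outputs\;
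\end{algorithm}

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{SANC-2: $(x_0,\epsilon,\delta)$}\label{alg:2}
\For{$n=4,8,16,\dots$, making $\lceil\log_2(2/\delta)\rceil$ attempts for each $n$,}{
Set $\lambda=\epsilon/n$ and $\mu=\lambda/n^3$, and draw $a$ uniformly from $B(0,\epsilon/2)$\;
$z_0=\mathrm{Descend}(f-a^\top(\cdot),\R^d,\lambda/2;x_0)$\;
\For{$k=0,\dots,n-1$}{
$(v,\tau)=\mathrm{Curv}(z_k,\lambda/8)$\;
\lIf{$\tau>\lambda/8$}{output $z_k$ and stop}
\lIf{$\tau>-7\lambda/8$}{abandon this attempt}
Set $R=\lambda/L_2$ and $x=z_k+Rv$\;
\Repeat{$x\in B(z_k,R)$}{
$R\leftarrow2R$; abandon this attempt if $R>n$\;
$x\leftarrow\mathrm{Descend}(D_{z_k},B(z_k,R),\mu R;x)$\;}
Set $z_{k+1}=x$ and $\rho_k=R$\;}}
\end{algorithm}

\begin{theorem}\label{thm:1}
Suppose Assumption~\ref{ass:1} holds, $\epsilon_1\le G$, $\epsilon_2\le L_1$ and $\epsilon_1^2\le\Delta\epsilon_2$. Let $\Gamma=1$ if $\kappa<2$, and $\Gamma=N\exp(4\sqrt{\ln N\ln\kappa})$ otherwise. Put
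\[
P=\min\Big\{1+\frac{\Delta L_2^2}{\epsilon_2^3},\ \ M\Gamma\Big(1+\frac{G\epsilon_2}{L_1\epsilon_1}\Big)\Big\}.
\]
With probability at least $1-\delta$, SANC-1 outputs a point $x$ with $\|\nabla f(x)\|\le\epsilon_1$ and $\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_2$, in time
\[
\tO\Big(T_g\,M\frac{G^2}{\epsilon_1^2}+(T_g+T_h)\,P\frac{L_1^2}{\epsilon_2^2}\Big).
\]
\end{theorem}

\begin{cor}\label{cor}
If Assumption~\ref{ass:2} also holds, then $M$ and $N$ are bounded uniformly over $0<\epsilon_1\le\epsilon_2$. For $\epsilon_1=\epsilon\to0$ and $\epsilon_2=\epsilon^\alpha$ with $\alpha\in(0,1]$, the time is therefore
\[
\tO\big(T_g\epsilon^{-2}+(T_g+T_h)\epsilon^{-1-\alpha-o(1)}\big),
\]
and the $o(1)$ is absent when $\alpha\le1/2$. If moreover $f(x)=h(Wx,\|x\|^2)$, where $W$ has $k\le d-2$ orthonormal rows, then the bounds on $M$ and $N$ depend only on $h$ and $\Delta$, and not on $d$.
\end{cor}

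\begin{theorem}\label{thm:2}
Suppose Assumptions~\ref{ass:1} and~\ref{ass:2} hold. There are $C_f,\epsilon_f>0$, depending only on $f,x_0,L_1,L_2,G$, such that the following holds for all $\epsilon\le\epsilon_f$ and $\delta\in(0,1)$. With probability at least $1-\delta$, SANC-2 outputs a point $x$ with
\[
\|\nabla f(x)\|\le\epsilon\qquad\text{and}\qquad\nabla^2f(x)\succ0,
\]
in time $\tO(C_f(T_g+T_h)\epsilon^{-2})$. The same constants serve for every objective $f(x)+b^\top x$ with $\|b\|\le2\epsilon$.
\end{theorem}

A single objective has no lower bound, because an algorithm can store the answer. Two nearby objectives suffice for the standard testing argument.

\begin{prop}\label{prop:lower}
Let $f$ be as in Theorem~\ref{thm:2}, and let $\epsilon\le\epsilon_f$. Consider the two problems with random functions $f(x)+\xi x_1$, where $\xi$ is Gaussian with mean $\pm2\epsilon$ and variance $G^2/4$. Both satisfy Assumption~\ref{ass:1} with the same $L_1,L_2,G$ and a finite gap. If an algorithm makes at most $m$ oracle calls and, on each problem, finds a point of gradient norm at most $\epsilon$ with probability at least $1-\delta$, then $m\ge\frac{G^2}{32\epsilon^2}\ln\frac1{4\delta}$.
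\end{prop}

\noindent{\bf Remark:} Testing one candidate point by sampling takes $\tO(G^2/\epsilon_1^2)$ IFO calls and $\tO(L_1^2/\epsilon_2^2)$ ISO calls. Theorem~\ref{thm:1} says that finding a point costs as much as $M$ gradient tests and $P$ curvature tests. The bound $M\le1+L\Delta/(G\epsilon_1)$ and the first entry of $P$ give $\tO(\epsilon_1^{-3}+\epsilon_2^{-5})$ for every objective. (If $\epsilon_1^2>\Delta\epsilon_2$, lowering $\epsilon_1$ to $\sqrt{\Delta\epsilon_2}$ preserves this rate.) On $\cA$, any output of SANC-2 is correct whether or not $f$ is tame. The two algorithms can therefore be run side by side, which gives the better of the two bounds without knowing whether Assumption~\ref{ass:2} holds.

\section{Conclusion}
Descent on anchored functions lets a stochastic method leave a saddle region with few curvature computations. It attains the known worst-case rate with high probability, and it is polynomially faster on every tame objective. On such objectives, exact second-order stationarity in the Hessian costs $\tO(\epsilon^{-2})$ calls, the same order as estimating one gradient to accuracy $\epsilon$. We do not know whether the factor $\Gamma$ in Theorem~\ref{thm:1} can be made polynomial in $N$ and $\ln\kappa$.

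\begin{thebibliography}{99}
\small
\bibitem{sgd3} Z.~Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. In \emph{NeurIPS}, 2018.
\bibitem{natasha2} Z.~Allen-Zhu. Natasha 2: faster non-convex optimization than SGD. In \emph{NeurIPS}, 2018.
\bibitem{neon2} Z.~Allen-Zhu and Y.~Li. Neon2: finding local minima via first-order oracles. In \emph{NeurIPS}, 2018.
\bibitem{arj} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, A.~Sekhari, and K.~Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. In \emph{COLT}, 2020.
\bibitem{guilty} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. ``Convex until proven guilty'': dimension-free acceleration of gradient descent on non-convex functions. In \emph{ICML}, 2017.
\bibitem{chen} Q.~Chen, W.~Wu, H.~Zhang, C.~Zhang, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.
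\bibitem{davis} D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~D. Lee. Stochastic subgradient method converges on tame functions. arXiv:1804.07795, 2018.
\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{vdDM} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84, 1996.
\bibitem{spider} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.
\bibitem{fat} I.~Fatkhullin, J.~Etesami, N.~He, and N.~Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka--\L ojasiewicz inequality. In \emph{NeurIPS}, 2022.
\bibitem{josz} C.~Josz. Global convergence of the gradient method for functions definable in o-minimal structures. arXiv:2303.03534, 2023.
\bibitem{kurdyka} K.~Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier}, 48, 1998.
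\bibitem{LY} M.~Liu and T.~Yang. Stochastic non-convex optimization with strong high probability second-order convergence. arXiv:1710.09447, 2017.
\bibitem{loi} T.~L. Loi and P.~Phien. The quantitative Morse theorem. arXiv:1305.3352, 2013.
\bibitem{masiha} S.~Masiha, S.~Salehkaleybar, N.~He, N.~Kiyavash, and P.~Thiran. Stochastic second-order methods improve best-known sample complexity of SGD for gradient-dominated functions. In \emph{NeurIPS}, 2022.
\bibitem{sarah} L.~M. Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}. SARAH: a novel method for machine learning problems using stochastic recursive gradient. In \emph{ICML}, 2017.
\bibitem{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22, 1994.
\bibitem{trip} N.~Tripuraneni, M.~Stern, C.~Jin, J.~Regier, and M.~I. Jordan. Stochastic cubic regularization for fast nonconvex optimization. In \emph{NeurIPS}, 2018.
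\bibitem{tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{wu} Wu et al. Reference [9] of~\cite{chen}, Theorems 3.3 and 3.4, quoted here as reported in~\cite[Table 1 and Section 2]{chen}.
\bibitem{neon} Y.~Xu, R.~Jin, and T.~Yang. First-order stochastic algorithms for escaping from saddle points in almost linear time. In \emph{NeurIPS}, 2018.
\bibitem{yomdin} Y.~Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.}, 264, 1983.
\bibitem{YC} Y.~Yomdin and G.~Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834, Springer, 2004.
\bibitem{zhou} Q.~Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.
\end{thebibliography}

\newpage
\appendix

\section{Proof of Lemma~\ref{lem:tame}}
We first recall three standard facts~\cite{vdD,vdDM}.
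\begin{prop}\label{prop:omin}
In an o-minimal expansion of the real field:
(1) the sets in a definable family have a uniformly bounded number of connected components;
(2) a point can be selected from each nonempty set of a definable family, as a definable function of the parameter;
(3) a definable map on $S\subseteq\R^k$ is $C^1$ on a definable open subset of $\R^k$ whose complement in $S$ has Lebesgue measure zero.
\end{prop}

\begin{proof}[Proof of Lemma~\ref{lem:tame}]
Part (c) is fact (1). Below, $C$ depends only on $f$ and $U$, and may change from line to line.

Let $\phi_\omega:S_\omega\to\R$, with $S_\omega\subseteq\R$, be a definable family of functions. By (1), the sets $\{\phi_\omega'>0\}$ and $\{\phi_\omega'<0\}$ have a bounded number of components, and $\phi_\omega$ is monotone on each. With (3), this gives a constant for the family such that
\begin{align}\label{eqn:var}
\int_{S_\omega}|\phi_\omega'|\le C\operatorname{diam}\phi_\omega(S_\omega).
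\end{align}

(a) The additive constant in $F$ only translates $V=V(F,U\cap B(z,R),u)$, so we ignore it. These sets form a definable family with parameter $(a,\nu,z,R,u)$. By (2), choose for each $t\in V$ a point $x(t)\in U\cap B(z,R)$ with $F(x(t))=t$ and $\|\nabla F(x(t))\|\le u$, definably in $t$ and the parameter. For almost every $t\in V$,
\[
1=\nabla F(x(t))^\top x'(t)\le u\sum_i|x_i'(t)|.
\]
Integrating and using~(\ref{eqn:var}) shows that $V$ has measure at most $CuR$. By (1) it has at most $C$ components. A component of length $l$ is covered by at most $1+l/(uR)$ half-open intervals of length $uR$, which proves (a).

(b) Let $Z$ be the set of gradients $\nabla f(x)$ at points $x\in U$ whose Hessian has an eigenvalue in $[-\lambda,\lambda]$. Choose such a point $x(b)$ for each $b\in Z$, definably in $(b,\lambda)$. At almost every $b\in Z$ we may differentiate $\nabla f(x(b))=b$. The Jacobian of $x(\cdot)$ is then the inverse of $\nabla^2f(x(b))$, so its norm is at least $1/\lambda$, and
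\[
1\le\lambda\sum_{i,k}|\partial_ix_k(b)|.
\]
Let $Q$ be an axis-parallel cube of side $\epsilon$ containing the ball from which $a$ is drawn. Integrate over $Z\cap Q$, applying~(\ref{eqn:var}) to the term $(i,k)$ on each line parallel to $e_i$. This gives $\operatorname{vol}(Z\cap Q)\le C\lambda\epsilon^{d-1}$.

Now put $Z_0=Z$ and $Z_i=Z_{i-1}+[-\lambda,\lambda]e_i$. By (1), a line parallel to $e_i$ meets $Z_{i-1}$ in at most $C$ components. It therefore meets $Z_i\setminus Z_{i-1}$ in length at most $2C\lambda$. Summing over $i$ gives $\operatorname{vol}(Z_d\cap Q)\le C\lambda\epsilon^{d-1}$. Every $a$ for which the conclusion fails lies in $Z_d$. Dividing by the volume of the ball proves (b).
\end{proof}

\section{Proofs of Lemmas~\ref{lem:est} and~\ref{lem:step}}
We use the following consequence of~\cite[Theorem 3.3]{pinelis}.
\begin{prop}\label{prop:pin}
Let $d_i$ be martingale differences in a Hilbert space. Suppose that, almost surely, $\sum_i\E_{i-1}\|d_i\|^p\le\frac12p!\,H^{p-2}\Sigma^2$ for all integers $p\ge2$. Then
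\[
\Pr\Big(\sup_k\Big\|\sum_{i\le k}d_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\Sigma^2+2Ht}\Big).
\]
\end{prop}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
For both types of task, the error $Y$ of a sample gradient at a point of $U$ has mean zero and satisfies $\E e^{\|Y\|/\sigma}\le e$. Hence $\E\|Y\|^p\le e\,p!\,\sigma^p$. The error of a difference over a move of length $\rho$ has mean zero and norm at most $L\rho$.

Each move is fixed before its samples are drawn. Within an epoch, the errors $g-\nabla F(x)$ are therefore partial sums of martingale differences, one for each sample. A move with batch size $m'=\lceil m\rho/r\rceil$ contributes increments of norm at most $L\rho/m'\le\sigma/m$. Their squared norms sum to at most $L^2\rho^2/m'\le L^2\rho r/m$. These moves have total length at most $r$, so their squared increments sum to at most $\sigma^2/m$ over the epoch. Including the $m$ initial samples,
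\[
\sum_i\E_{i-1}\|d_i\|^p\le(e\,p!+1)\Big(\frac\sigma m\Big)^{p-2}\frac{\sigma^2}m .
\]
Apply Proposition~\ref{prop:pin} with $H=\sigma/m$, $\Sigma^2=7\sigma^2/m$ and $t=s/8\le\sigma$. The failure probability is at most $2\exp(-ms^2/(1024\sigma^2))\le\delta'$.

For the cost, $\rho\ge\eta$ implies $m\rho/r\ge1$. A move that does not start a new epoch has $\rho\le r$ and uses at most $2m\rho/r$ samples. The moves of a finished epoch, including the one that ends it, satisfy $\sum\min\{1,\rho/r\}\ge1$, and we charge the next reset to them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
(a) The first claim is the triangle inequality. On the segment of a gradient step, $\|\nabla F(y)-g\|\le s/8+L\eta=s/4$. The rate of decrease is thus at least $\|g\|-s/4$. Since $\|g\|>7s/8$, this is at least $\frac12(\|g\|+s/4)$. Each of $s$, $\|\nabla F(x)\|$ and $\|\nabla F(y)\|$ is at most $\|g\|+s/4$.

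(b) Assign a step from $x$ to the least $u\in\{s,2s,4s,\dots\}$ with $\|\nabla F(x)\|\le u$. By (a), the step lowers $F$ by at least $\eta u/4$. By~(\ref{eqn:count}), at most $\cN(F,U',r,s)\lceil4r/\eta\rceil$ steps are assigned to $u$, and their total length is at most $5r\,\cN(F,U',r,s)$. Only logarithmically many values of $u$ occur. Indeed $\|\nabla F\|\le\sigma$ on $U$ in an anchored task, and $\|\nabla F(x)\|^2\le2L_1(F(x)-\inf F)$ in a global task.
\end{proof}

\section{Proof of Lemma~\ref{lem:anc}}
\begin{proof}
We have $R_1=\epsilon_1/\epsilon_2$ if $J\ge1$, and $R_1>\epsilon_1/(2\epsilon_2)$ if $J=0$. In both cases
\begin{align}\label{eqn:par}
s_j\le\mu R_{j+1}/4\qquad\text{and}\qquad\eta_j:=s_j/(8L)\le R_{j+1}\qquad(0\le j\le J).
\end{align}
The caller's objective $\Phi$ is the sum of $f$, an affine function and $\frac{(j-1)\mu}2\|\cdot\|^2$. Hence, for every $y$,
\begin{align}\label{eqn:id}
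\Phi(z)-\Phi(y)=-F_{j,z}(y)-\nabla\Phi(z)^\top(y-z)+\frac\mu2\|y-z\|^2 .
\end{align}
The caller stalled at $z$, so $\|\nabla\Phi(z)\|\le s_{j-1}\le\mu R_j/4$. The third claim therefore follows from $\|y-z\|\ge R_j$.

We prove the first two claims by downward induction on $j$. For $j=J+1$ we have $\|y-z\|=R_{J+1}$, and~(\ref{eqn:nc}) gives $F_{J+1,z}(y)\le(-\frac5{24}+\frac18)\epsilon_2R_{J+1}^2<0$. Let $1\le j\le J$. By Lemma~\ref{lem:step}(a) and the induction hypothesis, every move of the call lowers $F_{j,z}$, whose initial value is $0$. Every move has length at most $2R_{j+1}\le R_j$. The call returns its first iterate outside $B(z,R_j)$, so $R_j\le\|y-z\|\le2R_j$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:1} and Corollary~\ref{cor}}
\begin{proof}[Proof of Theorem~\ref{thm:1}]
With probability at least $1-\delta$, the event $\cA$ holds for all copies. Fix one copy. Call a move a \emph{jump} if it is returned by the next level, and put $w_j=\mu R_j^2/4$. By Lemmas~\ref{lem:step} and~\ref{lem:anc} and by~(\ref{eqn:par}), every move at level $j$ lowers the objective of its task and has length at least $\eta_j$. A jump at level $j$ lowers it by at least $w_{j+1}$. Note that
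\begin{align}\label{eqn:w}
w_1\ge s_0R_1,\qquad w_{j+1}=s_jR_j\quad(1\le j\le J),\qquad w_j\ge w_{J+1}=\frac{\epsilon_2^3}{16(J+1)L_2^2}.
\end{align}
At levels $1\le j\le J$ we have $r=R_j$ and $\sigma/s_j=4LK^2/\mu=\tO(K^2L_1/\epsilon_2)$.

\emph{Correctness.} Let $z_1,\dots,z_{J+1}$ be the anchors of the active calls when $z_{J+1}$ is output. Lemma~\ref{lem:curv} gives $\lambda_{\min}(\nabla^2f(z_{J+1}))\ge-\epsilon_2$. Level $0$ stalled at $z_1$, so $\|\nabla f(z_1)\|\le s_0\le\epsilon_1/2$. For $1\le j\le J$, level $j$ stalled at $z_{j+1}\in B(z_j,R_j)$, so
\[
\|\nabla f(z_{j+1})-\nabla f(z_j)\|\le s_j+j\mu R_j\le\epsilon_2R_j/4 .
\]
If $J\ge1$, these terms sum to at most $\epsilon_2R_1/2=\epsilon_1/2$. Hence $\|\nabla f(z_{J+1})\|\le\epsilon_1$.

\emph{Levels $j\ge1$: the bound in terms of $\Delta$.} Interrupt the run at any moment. Let $\ell_j$ be the total length of the moves made so far at level $j$, and let $n_j$ be the number of level-$j$ calls that have returned. For the analysis, force the active calls to return as well, innermost first, each passing the current point to its caller. An active call at level $J+1$ passes its anchor. Let $E_j$ be the sum, over all level-$j$ calls, of the initial value minus the final value of the call's own objective. Then $E_0\le\Delta$ and $E_{J+1}\ge0$.

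At level $j\le J$ there are three kinds of contribution to $E_j$.
\begin{itemize}
\item A gradient step of length $\rho$ contributes at least $s_j\rho/2$.
\item A jump of length $\rho$ contributes at least the decrease of the inner call plus $\mu\rho^2/4$. Since $\rho\ge R_{j+1}$, (\ref{eqn:par}) gives $\mu\rho^2/4\ge(s_j\rho+w_{j+1})/2$.
\item There is at most one forced return. By~(\ref{eqn:id}), it contributes at least the decrease of the inner call minus $s_j^2/(2\mu)$.
\end{itemize}
Thus $E_j\ge E_{j+1}+\frac12(s_j\ell_j+n_{j+1}w_{j+1})-s_j^2/(2\mu)$. We have $s_j\le s_0$ and $(J+1)s_0^2/\mu=\epsilon_1^2/(256\epsilon_2)\le\Delta$. Summing over $j$ gives
\begin{align}\label{eqn:budget}
\sum_{j=0}^J(s_j\ell_j+n_{j+1}w_{j+1})\le3\Delta .
\end{align}
The numbers of moves and calls are therefore polynomial in the parameters, and every factor $\ln(1/\delta')$ is $\tO(1)$. Since level $0$ never returns, the run ends with an output.

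By~(\ref{eqn:w}) and~(\ref{eqn:budget}), each level $j\ge1$ has at most $1+3\Delta/w_{J+1}$ calls, and $\ell_j/R_j\le3\Delta/w_{J+1}$ for $1\le j\le J$. By Lemmas~\ref{lem:est} and~\ref{lem:curv}, levels $1,\dots,J+1$ take time
\begin{align}\label{eqn:worst}
\tO\Big((T_g+T_h)\,K^4\Big(1+\frac{\Delta L_2^2}{\epsilon_2^3}\Big)\frac{L_1^2}{\epsilon_2^2}\Big).
\end{align}

\emph{Level $0$.} Its iterates lie in $X$. Put $r_0=G/L$ and $M_0=\cN(f,X,r_0,s_0)$. For $s_0\le u<\epsilon_1$ we have $V(f,X,u)\subseteq V(f,X,\epsilon_1)$, and $\epsilon_1/s_0=32(J+1)$. Subdividing intervals gives $M_0\le32(J+1)M$.

By Lemma~\ref{lem:step}(b), the gradient steps contribute $\tO(M_0)$ to the sum in Lemma~\ref{lem:est}. By~(\ref{eqn:count}) and~(\ref{eqn:w}), the number of level-$1$ calls is at most
\[
m_1:=M_0\Big(1+\frac{r_0}{R_1}\Big)\le M_0\Big(1+\frac{G\epsilon_2}{L_1\epsilon_1}\Big).
\]
The jumps therefore contribute at most $m_1\min\{1,2R_1/r_0\}\le3M_0$. So level $0$ takes time $\tO(T_gMG^2/\epsilon_1^2)$.

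\emph{Levels $j\ge1$: the bound in terms of $N$.} Consider a call at level $1\le j\le J$, and let $z_1\in X$ be the active level-$1$ anchor. The ball of the call lies in $B(z_1,R_1+\dots+R_j)\subseteq B(z_1,2\epsilon_1/\epsilon_2)$, and $j\mu\le\epsilon_2$. Its task is thus among those in the definition of $N$. Since $w_{j+1}=s_jR_j$, (\ref{eqn:count}) shows that it makes at most $N$ calls to level $j+1$. Its gradient steps have total length $\tO(NR_j)$ by Lemma~\ref{lem:step}(b). By Lemma~\ref{lem:est}, its own work is $\tO(NK^4L_1^2/\epsilon_2^2)$ IFO calls. There are at most $m_1N^{j-1}$ calls at each level $j\le J+1$. So levels $1,\dots,J+1$ take time
\begin{align}\label{eqn:inst}
\tO\big((T_g+T_h)\,m_1N^JK^4L_1^2/\epsilon_2^2\big),
\end{align}
where $N^0=1$ even if $N=\infty$.

\emph{Choice of depth.} The largest admissible depth has $K<4$, so~(\ref{eqn:worst}) gives the first entry of $P$. If $\kappa<2$, then~(\ref{eqn:inst}) gives the second. Suppose $\kappa\ge2$ and $N<\infty$, and let $J_*=\lceil2\sqrt{\ln\kappa/\ln N}\,\rceil$. Then
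\[
N^{J_*}\le Ne^{2\sqrt{\ln N\ln\kappa}}\qquad\text{and}\qquad\kappa^{4/J_*}\le e^{2\sqrt{\ln N\ln\kappa}}.
\]
If $J_*$ is admissible, it has $N^{J_*}K^4\le\Gamma$. If not, the largest admissible depth is below $J_*$ and has $N^JK^4\le256\Gamma$. Sharing time among the copies costs one more logarithmic factor.
\end{proof}

We record a consequence of Assumption~\ref{ass:2}(i). Choose $c,\Lambda_0>0$ such that $\|\nabla f(x)\|\ge c$ whenever $\|x\|\ge\Lambda_0$. Since $f$ is bounded below, the gradient flow from any such point reaches the closed ball of radius $\Lambda_0$. On the way, $f$ falls by at least $c$ per unit length. Hence $f(x)\ge\inf f+c(\|x\|-\Lambda_0)$ for all $x$. It follows that there is $\Lambda\ge\Lambda_0$ with
\begin{align}\label{eqn:conf}
\{x:f(x)-b^\top x\le f(z)-b^\top z\}\subseteq B(0,\Lambda)\quad\text{for all }\|b\|\le c/2,\ z\in B(0,\Lambda_0)\cup\{x_0\}.
\end{align}

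\begin{proof}[Proof of Corollary~\ref{cor}]
By~(\ref{eqn:conf}), $X\subseteq B(0,\Lambda)$. If $\epsilon_1\le\epsilon_2$, all balls in the definition of $N$ lie in $U=B(0,\Lambda+2)$. Lemma~\ref{lem:tame}(a) gives $N\le\max\{2,C\}$ and $M\le C\lceil\Lambda L/G\rceil$. For $\epsilon_2=\epsilon^\alpha$ we have $\kappa=L_2\epsilon^{1-2\alpha}$. So $\Gamma=\epsilon^{-o(1)}$, and $\Gamma=O(1)$ when $\alpha\le1/2$. Then $P=O(\Gamma\epsilon^{\alpha-1})$, which gives the stated time.

Now let $f(x)=h(Wx,\|x\|^2)$, and define $\bar f(y)=h((y_1,\dots,y_k),\|y\|^2)$ on $\R^{k+2}$. The functions $f$ and $\bar f$ take the same values on spheres of equal radius about the origin. So $X$ lies in a ball about the origin whose radius depends only on $h$ and $\Delta$.

Given $z$, let $E$ be a subspace of dimension $k+2$ containing $z$ and the rows of $W$. In suitable orthonormal coordinates, $f|_E=\bar f$. Any point can be moved into $E$ by an orthogonal map that fixes $z$ and these rows. Such a map preserves $B(z,R)$, the function $F=D_z+\frac\nu2\|\cdot-z\|^2$, and $\|\nabla F\|$. Hence
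\[
V(F,B(z,R),u)\subseteq V(F|_E,B(z,R)\cap E,u),
\]
and in the same way $V(f,X,u)\subseteq V(f|_E,X\cap E,u)$. Applying Lemma~\ref{lem:tame}(a) to $\bar f$ gives a constant $C$ free of $d$, and hence the claim, with the ratio $L/G$ in the definition of $M$ held fixed.
\end{proof}

\section{Proof of Theorem~\ref{thm:2}}
\begin{proof}
Let $c,\Lambda_0,\Lambda$ be as in~(\ref{eqn:conf}), and let $C$ be the constant of Lemma~\ref{lem:tame} for $U=B(0,\Lambda)$. Set
\[
\epsilon_f=\min\{c/6,G,L_1,L_2\},\qquad q=\lceil\max\{C,2\Lambda\}\rceil,
\]
and let $n_0$ be the least power of two with $n_0\ge9q$. We work on the event $\cA$ and write $b_k=\nabla f(z_k)$.

\emph{Step 1: every output is correct.} The points $z_0$ and $z_{k+1}$ are stalls, so
\begin{align}\label{eqn:drift}
\|b_0-a\|\le\lambda/2,\qquad\|b_{k+1}-b_k\|\le\mu\rho_k,\qquad\|z_{k+1}-z_k\|\le\rho_k\le n .
\end{align}
For $k\le n$ this gives $\|b_k-a\|\le\lambda/2+\mu n^2\le3\lambda/4$, and so $\|b_k\|\le\epsilon$. At an output, Lemma~\ref{lem:curv} gives $\lambda_{\min}(\nabla^2f(z_k))\ge\tau-\lambda/8>0$.

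\emph{Step 2: the cost of an attempt.} By~(\ref{eqn:conf}), the first descent stays in $B(0,\Lambda)$. Its objective $F$ has $\cN(F,B(0,\Lambda),G/L,0)\le C\lceil\Lambda L/G\rceil$. By Lemmas~\ref{lem:est} and~\ref{lem:step}(b), it stalls after $\tO(C\lceil\Lambda L/G\rceil G^2/\lambda^2)$ IFO calls.

Since $\|b_k\|\le c/2$, we have $z_k\in B(0,\Lambda_0)$. By~(\ref{eqn:nc}), the descents of round $k$ begin at a point where $D_{z_k}<0$. By Lemma~\ref{lem:step}(a) and~(\ref{eqn:conf}), their whole polygonal path stays in $B(0,\Lambda)$. By Lemma~\ref{lem:tame}(a), each of them uses $\tO(CL^2/\mu^2)$ IFO calls. A round has at most $\log_2(nL_2/\lambda)$ descents and one call to Curv. All attempts with $n\le n_0$ therefore take total time $\tO(C_f(T_g+T_h)\epsilon^{-2})$.

\emph{Step 3: a good tilt.} Let $n=n_0$. Call $a$ \emph{good} if the conclusion of Lemma~\ref{lem:tame}(b) holds for it. This has probability at least $1-C/n_0\ge1/2$. We may draw the tilts in advance. With probability at least $1-\delta/2$, one of those for $n=n_0$ is good. It remains to show that an attempt with a good tilt produces an output.

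Let $\Omega=\{x:\nabla f(x)\in B(a,\lambda)\}$. This set is contained in $B(0,\Lambda_0)$ and contains every $z_k$. On $\Omega$, all eigenvalues of $\nabla^2f$ exceed $\lambda$ in absolute value. The map $\nabla f:\Omega\to B(a,\lambda)$ is therefore a local diffeomorphism. It is proper, because preimages of compact sets are closed and bounded, so it is a covering map. The ball is simply connected, so $\Omega$ is a disjoint union of \emph{sheets}, each mapped diffeomorphically onto $B(a,\lambda)$. By Lemma~\ref{lem:tame}(c) there are at most $q$ sheets. The inverse maps $\psi_i:B(a,\lambda)\to\Omega$ are $(1/\lambda)$-Lipschitz.

The attempt is never abandoned. If $\lambda_{\min}(\nabla^2f(z_k))>\lambda$, then $\tau>7\lambda/8$ and $z_k$ is output. Otherwise $\lambda_{\min}(\nabla^2f(z_k))<-\lambda$, and $\tau<-7\lambda/8$. A descent can leave $B(z_k,R)$ only if $R\le2\Lambda$, so $R$ never exceeds $\max\{4\Lambda,2\lambda/L_2\}\le n_0$.

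\emph{Step 4: each round makes a large decrease.} We claim that
\begin{align}\label{eqn:large}
D_{z_k}(z_{k+1})\le-\frac{\lambda\rho_k^2}{256q}.
\end{align}
If $\rho_k=2\lambda/L_2$, this follows from~(\ref{eqn:nc}), since the descent only lowers $D_{z_k}$. Otherwise $4\lambda/L_2\le\rho_k\le4\Lambda$. The polygonal path of round $k$ then starts within distance $\rho_k/4$ of $z_k$ and reaches distance at least $\rho_k/2$.

Put $u=\lambda\rho_k/(16q)\le\lambda/8$. A point $x$ with $\|\nabla f(x)-b_k\|\le u$ lies in $\Omega$. It is therefore within $u/\lambda$ of one of the points $\psi_i(b_k)$. So its distance to $z_k$ lies in a fixed union of at most $q$ intervals, of total length at most $2qu/\lambda=\rho_k/8$.

The distance to $z_k$ is $1$-Lipschitz in arc length, and it takes every value in $[\rho_k/4,\rho_k/2]$ along the path. Hence $\|\nabla D_{z_k}\|>u$ on a part of the path of length at least $\rho_k/8$. By Lemma~\ref{lem:step}(a), $D_{z_k}$ decreases along the whole path, and by at least $u\rho_k/16$ on that part. This proves~(\ref{eqn:large}).

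\emph{Step 5: no sheet is visited twice.} Suppose the attempt produces no output. Since $n_0\ge q$, it generates $z_0,\dots,z_q$. Two of them, $z_k$ and $z_l$ with $k<l$, lie in the same sheet. Let $\psi$ be the inverse map of that sheet, and put $S=\sum_{i=k}^{l-1}\rho_i$. By~(\ref{eqn:drift}), $\|b_i-b_k\|\le\mu S$ for $k\le i\le l$.

The curve $t\mapsto\psi(b_k+t(b_l-b_k))$, $t\in[0,1]$, joins $z_k$ to $z_l$. Its length is at most $\mu S/\lambda$, and $\|\nabla D_{z_k}\|\le\mu S$ along it. Hence $|D_{z_k}(z_l)|\le\mu^2S^2/\lambda\le\mu S^2$. Telescoping the values of $f$ gives
\[
\sum_{i=k}^{l-1}D_{z_i}(z_{i+1})=D_{z_k}(z_l)-\sum_{i=k}^{l-1}(b_i-b_k)^\top(z_{i+1}-z_i)\ge-2\mu S^2 .
\]
By~(\ref{eqn:large}) and the Cauchy--Schwarz inequality, the left side is at most $-\lambda S^2/(256q^2)$. Thus $n_0^3=\lambda/\mu\le512q^2$, which contradicts $n_0\ge9q$. So the attempt produces an output. The total failure probability is at most $\delta$.

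Finally, adding $b^\top x$ to $f$ changes neither the Hessians nor the functions $D_z$. It has the same effect as drawing $a$ from $B(-b,\epsilon/2)$. If $\|b\|\le2\epsilon$, every vector in $B(a,\lambda)$ still has norm at most $3\epsilon\le c/2$. The proof then applies with the same constants.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}
\begin{proof}
A linear term does not affect $L_1$ or $L_2$, and the gap is finite by~(\ref{eqn:conf}). For a standard normal $Y$ we have $\E e^{|Y|/2}\le2e^{1/8}<e$, so Assumption~\ref{ass:1}(iv) holds.

The gradients of the two objectives differ by $4\epsilon e_1$ everywhere. No point solves both problems, so the output gives a test between them whose two error probabilities are at most $\delta$. The oracle answers are determined by the algorithm's own randomness and at most $m$ independent samples $\xi$. The Kullback--Leibler divergence between the two laws of these samples is $32m\epsilon^2/G^2$. By the Bretagnolle--Huber inequality~\cite[Lemma 2.6]{tsy}, the two error probabilities of any test sum to at least $\frac12\exp(-32m\epsilon^2/G^2)$. Comparing this with $2\delta$ gives the claim.
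\end{proof}

\end{document}
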